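\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\ii{\mathrm{i}}
\def\ee{\mathrm{e}}
\def\td{\stackrel{d}{\rightarrow}}

\begin{document}

\noindent{\bf\Large Pearson's statistic under arbitrary alternatives:\\[3pt]
an exact criterion for normality, error bounds and power}

\vspace{18pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Chang, Li and Qi gave sufficient conditions for Pearson's statistic to be asymptotically normal under a sparse null hypothesis. We prove a Berry--Esseen bound with an absolute constant that holds for every number of cells, every null hypothesis and every true distribution under which the statistic is not constant. As the sample size grows, the statistic, standardized by its mean and variance, tends to the standard normal law if and only if this bound tends to zero. The same holds for Zelterman's statistic and for weighted versions of both. We give two applications in which the number $k$ of cells tends to infinity. First, if the smallest expected count is of larger order than $k^{-1/2}$ and the weights are bounded, we find the power function of the tests of Chang, Li and Qi, uniformly over all alternatives. Second, assuming only asymptotic normality under the null hypothesis, we find the smallest power of Pearson's test over all alternatives, and hence decide when it is asymptotically unbiased.

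\section{Introduction}\label{intro}

Suppose that $n\ge2$ independent observations are classified into $k\ge2$ cells. Let $q=(q_1,\dots,q_k)$ be the true cell probabilities and $o_1,\dots,o_k$ the counts. Given a probability vector $p$ with positive entries, put $e_i=np_i$. Pearson's \cite{Pearson} statistic for $H_0:q=p$ is
\begin{equation}\label{pearson}
\mathcal X_n^2=\sum_{i=1}^k\frac{(o_i-e_i)^2}{e_i}=S_{n1}+S_{n2},\quad
S_{n1}=\sum_{i=1}^k\frac{o_i(o_i-1)}{e_i}-n+k,\quad S_{n2}=\sum_{i=1}^k\frac{o_i}{e_i}-k .
\end{equation}
Here $S_{n1}$ is the $D^2$ statistic of Zelterman \cite{Zelterman}. For weights $c_i\ge0$ with sum $k$, let $\overline S_{n2}=\sum_ic_io_i/e_i-k$. Under $H_0$ the variances of $S_{n1}$ and $\overline S_{n2}$ are
\[
\sigma_{n1}^2=\frac{2(k-1)(n-1)}n,\qquad \overline\sigma_{n2}^2=\sum_ie_iw_i^2,\quad\mbox{where } w_i=\frac{c_i}{e_i}-\frac kn .
\]
We drop the bars when all $c_i=1$, and write $\sigma_n^2=\sigma_{n1}^2+\sigma_{n2}^2$.

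Normal limits for $\mathcal X_n^2$ with $k\to\infty$ go back to Tumanyan \cite{Tumanyan}, Holst \cite{Holst} and Morris \cite{Morris}. Rempa{\l}a and Weso{\l}owski \cite{RW} reached the range $k=o(n^2)$ when $S_{n2}$ is negligible. Chang, Li and Qi \cite{CLQ} removed the negligibility assumption. They work under $H_0$, with $k\to\infty$,
\begin{equation}\label{old}
\frac1{k^2}\sum_i\frac1{e_i^2}\to0\quad\mbox{and}\quad
\min\Big(\frac{\sum_ic_i^4p_i^{-3}-k^4}{n^3\overline\sigma_{n2}^4}I(\overline\sigma_{n2}>0),\ \frac{\overline\sigma_{n2}^2}k\Big)\to0 .
\end{equation}
They prove that $S_{n1}$ is asymptotically normal under the first condition, and that $\mathcal X_n^2$ is so under both, taken with $c_i=1$. They also approximate the null law of a new statistic, $S_{n1}+c|\overline S_{n2}|$. They study its power by simulation and leave a theoretical treatment open.

Several results go beyond the null limit. Quine and Robinson \cite{QR} and Mirakhmedov, Jammalamadaka and Mohamed \cite{MJM} give limit theorems and remainder estimates for general sums $\sum_if_i(o_i)$; see also Mirakhmedov \cite{Mir}. Like the theorem of Morris, these apply under alternatives. Their conditions are sufficient ones, of Lindeberg or Lyapunov type, and make each cell negligible. D\"obler \cite{Dobler} bounds the error of the normal approximation for $\mathcal X_n^2$ by Stein's method. Kim \cite{Kim} treats $S_{n1}$ under alternatives for which either its linear part or its quadratic part dominates. Ermakov \cite{Ermakov} gives uniform asymptotics for the type II error with equal cells. For equal cells Pearson's test is unbiased (Cohen and Sackrowitz \cite{CS}). For unequal cells Haberman \cite{Haberman} showed, by moments and normal approximations, that alternatives which lower the mean of $\mathcal X_n^2$ can cause a severe bias.

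In this paper we replace \eqref{old} by one explicit quantity that is defined for every $q$. It bounds the error of the normal approximation, and its convergence to zero is necessary as well as sufficient. No relation between $n$ and $k$ is imposed, the cell probabilities may be arbitrarily close to $0$ or $1$, and one cell may carry most of the variance. This generality lets us take suprema and infima of the power over the whole simplex.

Section~\ref{main} states the results. Section~\ref{ex} gives examples, one of which shows that the new tests of \cite{CLQ} can have power tending to zero under \eqref{old}. Section~\ref{end} contains some remarks, and the proofs are in the Appendix.

\section{Main results}\label{main}

Limits are taken as $n\to\infty$, and $k$, $p$, $q$ and all coefficients may depend on $n$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. A statistic $T$ is called \emph{asymptotically normal} if $(T-\E T)/\sqrt{\Var\,T}\td N(0,1)$.

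We consider all statistics of the form
\begin{equation}\label{T}
T=\sum_{i=1}^k\big\{a_io_i(o_i-1)+b_io_i\big\}+\mbox{constant},\qquad a_i\ge0,\quad b_i\in\mathbb R .
\end{equation}
The choice $a_i=1/e_i$, $b_i=\gamma c_i/e_i$ gives $S_{n1}+\gamma\overline S_{n2}$, and so covers $\mathcal X_n^2$ and $S_{n1}$. Put
\[
\kappa=1-\frac1n,\qquad\lambda_i=nq_i,\qquad r_i=a_i\lambda_i,\qquad g_i=2\kappa r_i+b_i-\sum_jq_j(2\kappa r_j+b_j).
\]
Note that $r_i=q_i/p_i$ when $a_i=1/e_i$. By Lemma~\ref{lem1}, the variance of $T$ under $q$ is
\begin{equation}\label{var}
\sigma^2=2\kappa\Big\{\sum_ir_i^2(1-q_i)^2+\sum_{i\ne j}r_ir_jq_iq_j\Big\}+\sum_i\lambda_ig_i^2 .
\end{equation}
If $\sigma>0$, set $d_i=r_i(1-q_i)/\sigma$, $v_i=\lambda_ig_i^2/\sigma^2$ and
\begin{equation}\label{Lambda}
\Lambda=\Lambda(T,q)=\sum_id_i^2\min\Big(1,\frac{a_i}\sigma\Big)+\sum_iv_i\min\Big(1,\frac{|g_i|}\sigma\Big)+\sum_id_i(d_i^2+v_i+q_i).
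\end{equation}
The three sums measure three obstacles to normality: a jump caused by two observations in one cell, a jump caused by a single observation, and a chi-squared component coming from one cell. Since $\sum_i(d_i^2+v_i)\le1$, the last sum lies between $\max_id_i^3$ and $2\max_id_i$. Hence
\begin{equation}\label{simple}
\Lambda\le\frac3\sigma\max_i\max(a_i,r_i,|g_i|),
\end{equation}
and $\Lambda\to0$ is equivalent to
\begin{equation}\label{lind}
\max_id_i\to0\quad\mbox{and}\quad\sum_id_i^2I(a_i>\varepsilon\sigma)+\sum_iv_iI(|g_i|>\varepsilon\sigma)\to0\ \mbox{ for every }\varepsilon>0 .
\end{equation}

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that, for all $n,k\ge2$, all $q$ and all statistics \eqref{T} with $\sigma>0$,
\[
\sup_x\Big|P_q\Big(\frac{T-\E_qT}{\sigma}\le x\Big)-\Phi(x)\Big|\le C\Lambda(T,q).
\]
\end{theorem}

\begin{theorem}\label{thm2}
A sequence of statistics \eqref{T} with $\sigma>0$ is asymptotically normal under $q$, as $n\to\infty$, if and only if $\Lambda(T,q)\to0$.
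\end{theorem}

We turn to $S_{n1}+c|\overline S_{n2}|$, where $c\ge0$ is fixed. Let $(G_1,G_2)$ be a Gaussian vector with the mean and covariance that $(S_{n1},\overline S_{n2})$ has under $q$. With $r_i=q_i/p_i$ and $\bar r=\sum_iq_ir_i$, the variance of $G_1$ is given by \eqref{var} with $b_i=0$, and
\begin{gather*}
\E G_1=k-1+(n-1)(\bar r-1),\qquad \E G_2=\sum_ic_ir_i-k,\\
\Var\,G_2=\sum_i\frac{c_i^2r_i}{e_i}-\frac1n\Big(\sum_ic_ir_i\Big)^2,\qquad\Cov(G_1,G_2)=2\kappa\sum_ic_ir_i(r_i-\bar r).
\end{gather*}

\begin{theorem}\label{thm3}
If $\Lambda(S_{n1}\pm c\overline S_{n2},q)\to0$ for both signs, then
\begin{equation}\label{joint}
\sup_x\big|P_q(S_{n1}+c|\overline S_{n2}|\le x)-P(G_1+c|G_2|\le x)\big|\to0 .
\end{equation}
\end{theorem}

For $q=p$ the variables $G_1$ and $G_2$ are independent. The following special case therefore contains Theorems 2.1--2.4 of \cite{CLQ}.

\begin{corollary}\label{cor1}
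Let $q=p$ and $k\to\infty$. Fix $c\ge0$ and put $\sigma_0^2=\sigma_{n1}^2+c^2\overline\sigma_{n2}^2$. Then $S_{n1}+c\overline S_{n2}$ is asymptotically normal if and only if
\begin{equation}\label{null}
\frac1{\sigma_0^2}\sum_i\min\Big(1,\frac1{e_i\sigma_0}\Big)+\frac{c^2}{\sigma_0^2}\sum_ie_iw_i^2\min\Big(1,\frac{c|w_i|}{\sigma_0}\Big)\to0,
\end{equation}
and in that case \eqref{joint} holds. Condition \eqref{old} implies \eqref{null}. For $c=0$ its first part suffices.
\end{corollary}

The test of \cite{CLQ} at a fixed level $\alpha\in(0,1)$ has rejection region
\[
\overline{\mathcal R}_c=\{S_{n1}+c|\overline S_{n2}|>k-1+t_n\},
\]
where $t_n$ is the upper $\alpha$-quantile of $\sigma_{n1}Z_1+c\overline\sigma_{n2}|Z_2|$ and $Z_1,Z_2$ are independent standard normal variables. The next theorem gives its power function with no condition on the alternative.

\begin{theorem}\label{thm4}
Assume that $k\to\infty$, $\sqrt k\min_ie_i\to\infty$ and $\max_ic_i=O(1)$. Then for each fixed $c\ge0$,
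\[
\sup_q\big|P_q(\overline{\mathcal R}_c)-P(G_1+c|G_2|>k-1+t_n)\big|\to0,
\]
where the supremum is over all probability vectors on the $k$ cells.
\end{theorem}

Example 3 below shows that the order $k^{-1/2}$ required of $\min_ie_i$ cannot be lowered.

Finally we consider the one-sided tests based on $T_\gamma=S_{n1}+\gamma S_{n2}$, where $\gamma\ge0$ is fixed. The largest possible drop of the mean is
\[
B_n=k-1-\min_q\E_qT_\gamma=\max_q\Big\{\gamma\sum_i\frac{p_i-q_i}{p_i}-(n-1)\sum_i\frac{(q_i-p_i)^2}{p_i}\Big\}.
\]
As shown in the Appendix, it is attained at $q_i^*=(\nu e_i-\gamma)_+/(2n-2)$, where $\nu>0$ is determined by $\sum_iq_i^*=1$.

\begin{theorem}\label{thm5}
Assume that $k\to\infty$ and that $T_\gamma$ is asymptotically normal under $H_0$. Put $\sigma_0^2=\sigma_{n1}^2+\gamma^2\sigma_{n2}^2$. Then for each fixed $\alpha\in(0,1)$,
\[
\inf_qP_q\big(T_\gamma>k-1+z_\alpha\sigma_0\big)=1-\Phi\Big(z_\alpha+\frac{B_n}{\sigma_0}\Big)+o(1).
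\]
\end{theorem}

Call the test \emph{asymptotically unbiased} if this infimum tends to $\alpha$. Under the assumptions of Theorem~\ref{thm5}, this happens exactly when $B_n=o(\sigma_0)$. Lowering the mean in order to lower the power is Haberman's idea \cite{Haberman}. The theorem adds that asymptotically no alternative is worse than $q^*$, including alternatives under which $T_\gamma$ is far from normal, and it needs no lower bound on the smallest $e_i$.

\begin{corollary}\label{cor2}
Let $k\to\infty$.

(a) If $S_{n1}$ is asymptotically normal under $H_0$, then Zelterman's test ($\gamma=0$) is asymptotically unbiased.

(b) If $\min_ie_i\ge1/2$, then the smallest power of Pearson's test ($\gamma=1$) is
\[
1-\Phi\big(z_\alpha+\sigma_{n2}^2/(4\sigma_n)\big)+o(1),
\]
and the test is asymptotically unbiased if and only if $\sum_ip_i^{-1}-k^2=o(n\sqrt k)$.
\end{corollary}

\section{Some examples}\label{ex}

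\noindent{\bf Example 1 (the rate).} Take $\mathcal X_n^2$ with $q=p$ uniform and $n\le k\le n^2$. By \eqref{simple} the error in Theorem~\ref{thm1} is $O(\sqrt k/n)$. The standardized statistic lies on a lattice whose span is of order $\sqrt k/n$, so this rate is exact.

\medskip\noindent{\bf Example 2 (a dominant cell).} Take $\mathcal X_n^2$ with $p$ uniform and $k=n$. Let $\lambda_1=\mu\in[1,n/2]$ and let the other $\lambda_i$ be equal. Then $\sigma^2$ is of order $n+\mu^3$, and \eqref{simple} bounds the error by $O(\mu/\sqrt{n+\mu^3})=O(n^{-1/6})$, uniformly in $\mu$. When $n^{1/3}\ll\mu\ll n$, the first cell carries almost all of the variance, so theorems that need negligible cells do not apply.

\medskip\noindent{\bf Example 3 (a very small cell).} Let $k=n$ and $e_1=o(k^{-1/2})$, and let the other $e_i$ be equal. By Corollary~\ref{cor1}, $S_{n1}$ is asymptotically normal under $H_0$ however small $e_1$ is, whereas \eqref{old} fails if $e_1\le1/k$. Choose $\lambda_1\to0$ with $\lambda_1^2/e_1\gg\sqrt k$, and let the other $\lambda_i$ be equal. The total variation distance between the two laws of the sample is at most $\lambda_1$, so $P_q(\overline{\mathcal R}_0)\to\alpha$. On the other hand $\E G_1-(k-1)\sim\lambda_1^2/e_1$, while the standard deviation of $G_1$ is of the larger order $\lambda_1/e_1$. The Gaussian probability in Theorem~\ref{thm4} thus tends to $1/2$, and the conclusion of that theorem fails for $\alpha\ne1/2$.

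\medskip\noindent{\bf Example 4 (bias of the new tests).} The simulations in \cite{CLQ} led to the conclusion that using $S_{n1}+|S_{n2}|$ removes the bias of Pearson's test. This is not true in general. Let $n=k$ be a multiple of $3$ and $c_i=1$. On three groups of $k/3$ cells put, respectively,
\[
e_i=k^{-9/20},\quad k^{-2/5},\quad 3-k^{-9/20}-k^{-2/5};\qquad\quad \lambda_i=0,\quad 2k^{-2/5},\quad 3-2k^{-2/5}.
\]
Then $\sigma_{n2}^2\sim k^{29/20}/3$, $\sum e_i^{-2}=O(k^{19/10})$ and $\sum e_i^{-3}=O(k^{47/20})$. So \eqref{old} and the assumptions of Theorem~\ref{thm4} hold. The ratios $r_i$ are $0$, $2$ and $1+O(k^{-2/5})$. Under $q$, the means of $S_{n1}-(k-1)$ and $S_{n2}$ are therefore $O(k^{3/5})$, and their variances are $O(k)$ and $O(k^{7/5})$. Hence $S_{n1}+c|S_{n2}|-(k-1)=O_P(k^{28/40})$. For $c>0$ we have $t_n\sim cz_{\alpha/2}\sigma_{n2}$, which is of order $k^{29/40}$. The power tends to zero for every fixed $c>0$.

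\section{Concluding remarks}\label{end}

Theorems~\ref{thm1} and~\ref{thm2} decide, for every sequence of null hypotheses and true distributions, whether Pearson's statistic is asymptotically normal when standardized by its mean and variance. They do not address normal limits under other standardizations, and we have not computed the constant $C$. For the choice of a test, Corollary~\ref{cor2} and Example 4 give a comparison in the worst case. Zelterman's test is asymptotically unbiased whenever its null law is asymptotically normal. Adding $S_{n2}$ or $c|S_{n2}|$ gains power against some alternatives, as \cite{CLQ} found, but can lose all power against others.

\renewcommand{\thesection}{A}
\setcounter{equation}{0}\setcounter{lemma}{0}
\section*{Appendix: Proofs of the Main Results}

Let $X_1,X_2,\dots$ be independent with $P(X_j=i)=q_i$, so that $o_i=\sum_{j\le n}I(X_j=i)$. Put
\[
\delta_{ij}=I(X_j=i)-q_i,\quad Y_i=o_i-\lambda_i,\quad K_i=\sum_{1\le j\ne l\le n}\delta_{ij}\delta_{il},\quad H_\lambda(y)=(y-\lambda)^2-y .
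\]
If $N$ is Poisson with mean $\lambda$, then $H_\lambda(N)$ has mean zero and variance $2\lambda^2$, is uncorrelated with $N$, and satisfies $\E|H_\lambda(N)|^3\le C(\lambda^2+\lambda^3)$. Also $\|N-\lambda\|_j\le C(\sqrt{j\lambda}+j)$ for $j\ge1$, by Bernstein's inequality. The letter $C$ denotes absolute constants that may change from line to line, and $Z$ is a standard normal variable independent of everything else.

We use the following classical facts.
\begin{itemize}
\item[(F1)] If $\xi_j$ are independent and centered with total variance $1$, then $\sup_x|P(\sum\xi_j\le x)-\Phi(x)|\le C\sum\E\xi_j^2\min(1,|\xi_j|)$. See \cite[Chapter V]{Petrov}.
\item[(F2)] For random variables $V,V^0$ and $A>0$ (see \cite[Chapter V]{Petrov}),
\[
\sup_x|P(V\le x)-P(V^0\le x)|\le C\int_{-A}^A\frac{|\E\ee^{\ii tV}-\E\ee^{\ii tV^0}|}{|t|}dt+C\sup_xP\big(x\le V^0\le x+A^{-1}\big).
\]
\item[(F3)] Consider an array of row-wise independent centered variables that tend to zero in probability uniformly. If the row variances tend to $\omega$ and the row sums converge in law to $N(0,\omega)$, then $\sum_j\E\xi_j^2I(|\xi_j|>\varepsilon)\to0$ for every $\varepsilon>0$. See \cite[Theorem 7.2.1]{Chung}; the case $\omega=0$ is trivial.
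\end{itemize}

The first lemma is the Hoeffding decomposition of $T$.

\begin{lemma}\label{lem1}
We have $T-\E T=\sum_ia_iK_i+\sum_ig_iY_i$, and
\begin{equation}\label{K}
K_i=H_{\lambda_i}(o_i)+2q_iY_i+nq_i^2=Y_i^2-(1-2q_i)Y_i-nq_i(1-q_i).
\end{equation}
The two sums are uncorrelated, and their variances are the two terms of \eqref{var}. The expression in braces in \eqref{var} lies between $\sum_ir_i^2-2\max_ir_i^2$ and $\sum_ir_i^2$. Moreover, $\sum_i\lambda_ig_i^2\le\sum_i\lambda_i(2\kappa r_i+b_i-\nu)^2$ for every real $\nu$.
\end{lemma}

\noindent{\it Proof.} Expanding $o_i(o_i-1)=\sum_{j\ne l}(\delta_{ij}+q_i)(\delta_{il}+q_i)$ gives
\[
o_i(o_i-1)=K_i+2(n-1)q_iY_i+n(n-1)q_i^2 .
\]
This proves \eqref{K} and, since $\sum Y_i=0$, the decomposition. By independence, $\Cov(K_i,Y_j)=0$ and $\Cov(K_i,K_j)=2n(n-1)(q_iI(i=j)-q_iq_j)^2$, which gives \eqref{var}. The braces equal $\sum r_i^2-2\sum q_ir_i^2+(\sum q_ir_i)^2$, and $(\sum q_ir_i)^2\le\sum q_ir_i^2\le\max r_i^2$. The last assertion holds because the mean minimizes the mean square deviation. \qed

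\medskip
The next lemma is the main estimate. Its error is relative, so the decay of the Poisson characteristic function is kept. This is why no cell has to be negligible.

\begin{lemma}\label{lem2}
Let $N$ be Poisson with mean $\lambda>0$. Let $\theta,\beta$ be real, and put $\delta=|\theta|\lambda$ and $x=\lambda(1-\cos\beta)$. If $\delta\le1$, then
\[
\E\exp\{\ii\theta H_\lambda(N)+\ii\beta N\}=\exp\{\lambda(\ee^{\ii\beta}-1)-\delta^2\}(1+\rho),
\]
where $|\rho|\le\ee^{C\omega}-1$ and $\omega=\delta^2\min(1,|\theta|+|\beta|)+\delta^3+\delta x$.
\end{lemma}

\noindent{\it Proof.} We use the Poisson--Charlier expansion. Put $F(y)=\exp\{\ii\theta H_\lambda(y)\}$ and $w=\lambda(\ee^{\ii\beta}-1)$, so that $|w|^2=2\lambda x$. The function $f(\mu)=\ee^{-\mu}\sum_mF(m)\mu^m/m!$ is entire, and $f^{(j)}(\lambda)=\E D^jF(N)$, where $D$ is the forward difference. The expectation in the lemma equals
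\begin{equation}\label{charlier}
\ee^wf(\lambda+w)=\ee^w\sum_{j\ge0}f^{(j)}(\lambda)\frac{w^j}{j!}.
\end{equation}

For $j=0$, Taylor's formula and the moments of $H_\lambda(N)$ give
\[
|f(\lambda)-1+\delta^2|\le C\min\big(\delta^2,|\theta|^3(\lambda^2+\lambda^3)\big).
\]
Hence $|f(\lambda)-\ee^{-\delta^2}|\le C\omega$.

For $j=1$ we have $DF(m)=F(m)(\ee^{2\ii\theta(m-\lambda)}-1)$. Writing $F=1+(F-1)$, we get
\[
|f'(\lambda)|\le|\E\ee^{2\ii\theta(N-\lambda)}-1|+2\theta^2\E|H_\lambda(N)(N-\lambda)|\le2\theta^2\lambda+3\theta^2\lambda^{3/2}.
\]
Thus $|wf'(\lambda)|\le2\delta^2|\ee^{\ii\beta}-1|+3\delta^2\sqrt{2x}\le C\omega$, because $2\delta^2\sqrt x\le\delta^3+\delta x$.

Let $j\ge2$. From $F(y+h)=F(y)\exp\{\ii\theta(H_\lambda'(y)h+h^2)\}$ we obtain
\[
|F^{(j)}(y)|\le\sum_{l\le j/2}\binom j{2l}\frac{(2l)!}{l!}|\theta|^l|\theta H_\lambda'(y)|^{j-2l}\le\big(|\theta H_\lambda'(y)|+\sqrt{j|\theta|}\big)^j .
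\]
Now $D^jF(m)$ is an average of $F^{(j)}$ over $[m,m+j]$, where $|H_\lambda'|\le2|m-\lambda|+2j$. Also $|D^jF|\le2^j$. By Minkowski's inequality,
\[
|f^{(j)}(\lambda)|^{1/j}\le\min\Big(2,\ C|\theta|(\sqrt{j\lambda}+j)+\sqrt{j|\theta|}\Big)\le C\sqrt{j|\theta|}.
\]
The last step uses $|\theta|\lambda\le1$ and $\min(1,y)\le\sqrt y$. The terms with $j\ge2$ in the series \eqref{charlier} therefore contribute at most
\[
\sum_{j\ge2}(C\delta x/j)^{j/2}\le C\delta x\,\ee^{C\delta x}.
\]
Adding the three estimates and using $\ee^{\delta^2}\le\ee$, we find $|\rho|\le C\omega\ee^{C\omega}\le\ee^{2C\omega}-1$. \qed

\medskip
In the next lemma the $g_i$ may be any real numbers with $\sum_iq_ig_i=0$. As before $a_i\ge0$ and $r_i=a_i\lambda_i$. Define
\begin{gather*}
V=\sum_i\{a_iH_{\lambda_i}(o_i)+g_io_i\},\qquad\tau^2=\sum_i(2r_i^2+\lambda_ig_i^2),\\
L=\sum_i\big\{r_i^2\min(1,a_i)+\lambda_ig_i^2\min(1,|g_i|)+r_i(r_i^2+\lambda_ig_i^2+q_i)\big\}.
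\end{gather*}

\begin{lemma}\label{lem3}
For every set $J$ of cells and $0<h\le1$,
\begin{equation}\label{lower}
\sum_{i\in J}(2r_i^2+\lambda_ig_i^2)\le3h^2\sum_{i\in J}\lambda_i+\frac{2L}h .
\end{equation}
If $1/4\le\tau\le4$, then $n^{-1/2}\le CL$ and $\sup_x|P(V\le x)-\Phi(x/\tau)|\le CL$.
\end{lemma}

\noindent{\it Proof.} Cells with $q_i=0$ can be deleted. If $\max(a_i,r_i)\le h$ then $r_i^2=\lambda_ia_ir_i\le\lambda_ih^2$, and if $|g_i|\le h$ then $\lambda_ig_i^2\le\lambda_ih^2$. The remaining terms add up to at most $2L/h$. This proves \eqref{lower}.

Dividing $V$ by $\tau$ changes $L$ by a bounded factor, so let $\tau=1$. Taking all cells and $h=1/(2\sqrt n)$ in \eqref{lower} gives $n^{-1/2}\le16L$. We also have
\begin{equation}\label{cross}
\sum_ir_i^2\min(1,|g_i|)\le L,
\end{equation}
since for each $i$ either $|g_i|\le\max(a_i,r_i)$ or $r_i^2=\lambda_ia_ir_i\le\lambda_ig_i^2$.

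Let $V^0=(2\sum r_i^2)^{1/2}Z+\sum_{j\le n}g_{X_j}$. Splitting $Z$ into many small independent parts and applying (F1), we get
\begin{equation}\label{V0}
\sup_x|P(V^0\le x)-\Phi(x)|\le CL .
\end{equation}
We compare $V$ with $V^0$ by Bartlett's formula \cite{Bartlett}, the usual starting point for multinomial sums (see \cite{QR,MJM}). Let $N_i$ be independent Poisson variables with means $\lambda_i$. For $|u|\le\pi$ put $\beta_i=tg_i+u$ and
\[
\psi_i=\E\exp\{\ii ta_iH_{\lambda_i}(N_i)+\ii\beta_iN_i\},\qquad\psi_i^0=\exp\{\lambda_i(\ee^{\ii\beta_i}-1)-t^2r_i^2\}.
\]
Given $\sum N_i=n$, the vector $(N_i)$ has the law of $(o_i)$. Hence
\begin{equation}\label{bartlett}
\E\ee^{\ii tV}-\E\ee^{\ii tV^0}=\frac{n!\,\ee^n}{2\pi n^n}\int_{-\pi}^\pi\ee^{-\ii nu}\Big(\prod_i\psi_i-\prod_i\psi_i^0\Big)du,
\end{equation}
and the factor before the integral is at most $C\sqrt n$.

Let $\eta$ be a small absolute constant. We may assume $L\le\eta$. Let $|t|\le\eta/L$ and $t_*=\max(1,|t|)$, so that $t_*L\le\eta$. Put
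\[
Q=t^2+nu^2=\sum_i(2t^2r_i^2+\lambda_i\beta_i^2),\qquad J_1=\{i:|t|r_i>1\},\qquad J_2=\{i:|tg_i|>1\}.
\]
The sum of $r_i^2+\lambda_ig_i^2+q_i$ over $J_1$ is at most $|t|L\le\eta$. On $J_2$ we have $\min(1,|g_i|)\ge1/t_*$. Using \eqref{cross}, we see that $\sum_{J_2}r_i^2\le\eta$, $\sum_{J_2}\lambda_ig_i^2\le\eta$ and $\sum_{J_2}q_i\le t^2\eta/n\le256\eta^3$. For small $\eta$, the cells of $J_1\cup J_2$ therefore contribute at most $Q/2$ to the sum that represents $Q$. For the other cells $|\beta_i|\le\pi+1$, so $1-\cos\beta_i\ge\beta_i^2/12$. It follows that
\begin{equation}\label{decay}
\prod_{i\notin J_1}|\psi_i^0|\le\ee^{-Q/24}.
\end{equation}

Apply Lemma~\ref{lem2} to each $i\notin J_1$ with $\theta=ta_i$, and call the resulting quantities $x_i$ and $\omega_i$. We have $x_i\le t^2\lambda_ig_i^2+nu^2q_i$ and $|tu|\le Q/(2\sqrt n)\le8LQ$. With \eqref{cross} this gives
\[
\sum_{i\notin J_1}\omega_i\le t^2(2t_*L+|u|)+|t|^3L+|t|LQ\le CL(t^2+|t|Q)\le C\eta Q .
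\]
Since $|\prod(1+\rho_i)-1|\le\prod(1+|\rho_i|)-1$, we conclude from \eqref{decay} that for small $\eta$
\[
\Big|\prod_{i\notin J_1}\psi_i-\prod_{i\notin J_1}\psi_i^0\Big|\le CL(t^2+|t|Q)\ee^{-Q/48}.
\]
The two products over $J_1$ have modulus at most $1$ and differ by at most $2|J_1|\le2|t|^3L$. By \eqref{decay}, the last bound therefore holds for the full products too. Inserting it in \eqref{bartlett} gives
\[
|\E\ee^{\ii tV}-\E\ee^{\ii tV^0}|\le CL|t|\ee^{-t^2/50},\qquad|t|\le\eta/L .
\]
Now (F2) with $A=\eta/L$ and \eqref{V0} complete the proof. \qed

\vspace{10pt}\noindent{\it Proof of Theorem~\ref{thm1}.}
By scaling let $\sigma=1$, and put $W=T-\E T$. We may assume that $q_1=\max_iq_i$ and that $\Lambda$ is below a small absolute constant. Put
\[
a_i^\circ=a_iI(q_i\le1/2),\qquad r_i^\circ=a_i^\circ\lambda_i\le2d_i,\qquad\bar r^\circ=\sum_iq_ir_i^\circ\le2\Lambda .
\]
Form $V$, $\tau$ and $L$ from $a_i^\circ$ and $g_i$, so that $L\le8\Lambda$. By Lemma~\ref{lem1},
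\begin{equation}\label{split}
W=V+R+R_0,\qquad R=\frac2n\sum_ir_i^\circ Y_i+\bar r^\circ,\qquad R_0=a_1K_1I(q_1>1/2).
\end{equation}
Here $\|R_0\|_2\le\sqrt2\,d_1I(q_1>1/2)\le3\Lambda$, and
\begin{equation}\label{tau}
\Var(W-R_0)=2\kappa\Big\{\sum_i(r_i^\circ)^2-2\sum_iq_i(r_i^\circ)^2+(\bar r^\circ)^2\Big\}+\sum_i\lambda_ig_i^2 .
\end{equation}
Thus $2\kappa\sum(r_i^\circ)^2+\sum\lambda_ig_i^2=1+O(\Lambda)$. As $1/2\le\kappa\le1$, we get $1/2\le\tau\le2$. Lemma~\ref{lem3} gives $n^{-1/2}\le C\Lambda$, and so $|\tau-1|\le C\Lambda$ and $\sup_x|P(V\le x)-\Phi(x)|\le C\Lambda$. Further, $\Var\,R\le8\bar r^\circ/n\le C\Lambda^3$, whence $P(|R|>3\Lambda)\le C\Lambda$. This proves the theorem if $q_1\le1/2$.

Let $q_1>1/2$ and $s^2=nq_1(1-q_1)$. From $\sum q_ig_i=0$ and the Cauchy--Schwarz inequality, $\lambda_1g_1^2\le\sum_{i\ge2}\lambda_ig_i^2$. Also $\sum_{i\ge2}\lambda_i\le2s^2$. So \eqref{lower} with $J=\{2,\dots,k\}$ and $h=1/10$ gives $1/8\le\tau^2/2\le0.06s^2+160\Lambda$, and hence $s\ge1$. With $U=Y_1/s$, \eqref{K} yields
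\[
|R_0|\le d_1(U^2+|U|+1)\le2\Lambda(1+|U|)^2 .
\]
We claim that for every interval $\mathcal I$, of length $|\mathcal I|$,
\begin{equation}\label{conc}
\E\big[\ee^{\pm U}I(V\in\mathcal I)\big]\le C(|\mathcal I|+\Lambda).
\end{equation}
Granting this, we have for every $x$
\begin{align*}
P(|V-x|\le3\Lambda+|R_0|)&\le\sum_{j\ge0}P\big(|V-x|\le5\Lambda(j+2)^2,\ |U|\ge j\big)\\
&\le C\Lambda\sum_{j\ge0}(j+2)^2\ee^{-j},
\end{align*}
and the theorem follows from \eqref{split}.

To prove \eqref{conc}, write its left side as $\E\ee^{\pm U}\cdot P_{q'}(V\in\mathcal I)$, where $q_i'=\rho q_i$ for $i\ge2$ and $\rho=(q_1\ee^{\pm1/s}+1-q_1)^{-1}$. Since $s\ge1$, we have $\E\ee^{\pm U}\le\ee$, $|\rho-1|\le2/s$ and $q_i/\ee\le q_i'\le\ee q_i$ for all $i$. Moreover,
\[
\sum_{i:q_i>0}\frac{(q_i'-q_i)^2}{q_i}=(\rho-1)^2\frac{1-q_1}{q_1}\le\frac{16}n .
\]
The difference $H_\lambda(m)-H_{\lambda'}(m)$ is $2(\lambda'-\lambda)m$ plus a constant. So, up to a constant, $V$ is the statistic of Lemma~\ref{lem3} for $q'$, $a_i^\circ$ and $g_i+h_i$, where
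\[
h_i=2(\rho-1)r_i^\circ-h_0,\qquad h_0=\sum_iq_i'\{g_i+2(\rho-1)r_i^\circ\}.
\]
Put $r_{\max}^\circ=\max_ir_i^\circ\le2\Lambda^{1/3}$. The Cauchy--Schwarz inequality gives $|\sum q_i'g_i|\le4\tau/n$. As $r_1^\circ=0$, we get $|h_0|\le C(1/n+r_{\max}^\circ/\sqrt n)$. Using $(\rho-1)^2\sum_{i\ge2}\lambda_i\le8$, we obtain
\[
|h_i|\le C(r_i^\circ+n^{-1/2}),\qquad\lambda_ih_i^2\le C\{(r_i^\circ)^2+q_i\},\qquad\sum_i\lambda_ih_i^2\le C\{(r_{\max}^\circ)^2+1/n\}.
\]
The last sum is small and $\tau$ is close to $1$, so the new value of $\tau$ lies in $[1/4,4]$. The function $\varphi(y)=y^2\min(1,|y|)$ satisfies $\varphi(y+h)\le8\varphi(y)+8\varphi(h)$. The new value of $L$ is therefore at most
\[
CL+C\sum_i\{(r_i^\circ)^2+q_i\}(r_i^\circ+n^{-1/2})\le C\Lambda .
\]
Lemma~\ref{lem3}, applied under $q'$, gives \eqref{conc}. \qed

\vspace{10pt}\noindent{\it Proof of Theorem~\ref{thm2}.}
Sufficiency follows from Theorem~\ref{thm1}. For necessity keep the notation of \eqref{split}, with $\sigma=1$, and assume $W\td N(0,1)$. We verify \eqref{lind}.

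\emph{Step 1: $\max_id_i\to0$.} Let $i$ maximize $d_i$; we may assume $0<q_i<1$. Fix $t>0$ and let $n\ge t^2$. Define $q'$ by moving $q_i$ by $t\{q_i(1-q_i)/n\}^{1/2}$, upwards if $q_i\le1/2$ and downwards otherwise, and rescaling the other entries proportionally. Then $\sum_j(q_j'-q_j)^2/q_j=t^2/n$, so the likelihood ratio $\ell$ of the sample satisfies $\E\ell^2\le\ee^{t^2}$. By Lemma~\ref{lem1} and the Cauchy--Schwarz inequality,
\[
\E(\ell W)=n(n-1)\sum_ja_j(q_j'-q_j)^2+n\sum_jg_j(q_j'-q_j)\ge\kappa t^2d_i-t .
\]
On the other hand $\E(\ell W)\le2t+\ee^{t^2/2}\|(W-2t)_+\|_2$. Since $\E W^2=1=\E Z^2$, the variables $W^2$ are uniformly integrable, and $\E(W-2t)_+^2\to\E(Z-2t)_+^2\le\ee^{-2t^2}$. Hence $\limsup\max_id_i\le(3t+1)/t^2$. Now let $t\to\infty$.

\emph{Step 2: independent cells.} By Step 1 and \eqref{tau}, $r_{\max}^\circ\to0$, $\|R_0\|_2\to0$ and $\tau\to1$. We randomize the sample size as in Dynkin and Mandelbaum \cite{DM}. Put
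\[
W_m=\sum_ia_i^\circ\sum_{1\le j\ne l\le m}\delta_{ij}\delta_{il}+\sum_{j\le m}g_{X_j},
\]
so that $W_n=W-R_0$. Let $M$ be an independent Poisson variable with mean $n$. Terms belonging to different pairs or single observations are orthogonal. Hence
\[
\E(W_M-W_n)^2\le\Big(\frac{\E|M(M-1)-n(n-1)|}{n(n-1)}+\frac{\E|M-n|}n\Big)\Var\,W_n\to0 .
\]
The counts $N_i$ of $X_1,\dots,X_M$ are independent Poisson variables. Let $f_i(m)=a_i^\circ H_{\lambda_i}(m)+g_i(m-\lambda_i)$ and $\xi_i=f_i(N_i)$. With $D=M-n$, direct expansion gives
\[
W_M-\sum_i\xi_i=-\frac{2(D-1)}n\sum_ir_i^\circ(N_i-\lambda_i)+\bar r^\circ\,\frac{D^2-D+n}n,
\]
whose $L^1$ norm is at most $Cr_{\max}^\circ$. Thus $\sum\xi_i\td N(0,1)$, where the $\xi_i$ are independent and centered with total variance $\tau^2\to1$.

This has the following consequence. For any sets $A=A_n$, along any subsequence on which $\sum_A\Var\,\xi_i\to\omega$,
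\begin{equation}\label{cramer}
\sum_{i\in A}\xi_i\td N(0,\omega).
\end{equation}
Indeed, the sums over $A$ and over its complement are bounded in $L^2$. Their joint subsequential limits are independent and centered, and add up to a standard normal variable. By Cram\'er's theorem they are normal. By Fatou's lemma their variances are at most $\omega$ and $1-\omega$, so equality holds.

\emph{Step 3: no jumps.} Fix $\varepsilon>0$, and let $A$ be the set of cells with $a_i^\circ>\varepsilon$ or $|g_i|>\varepsilon$. We show that $\max_A\lambda_i\to0$. If $a_i^\circ>\varepsilon$, then $\lambda_i\le r_{\max}^\circ/\varepsilon$. Suppose that along a subsequence some cell has $|g_i|>\varepsilon$ and $\lambda_i$ bounded away from zero. As $\lambda_ig_i^2\le1$, we may assume that $\lambda_i$ and $g_i$ have finite nonzero limits. Then $\xi_i$ converges in law to a nonzero multiple of a centered Poisson variable. This contradicts \eqref{cramer} for that single cell.

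Since $|f_i(0)|\le r_i^\circ\lambda_i+\sqrt{\lambda_i}$, the $\xi_i$ with $i\in A$ tend to zero in probability uniformly. By \eqref{cramer} and (F3),
\[
\sum_{i\in A}\E\xi_i^2I(|\xi_i|>\varepsilon/4)\to0 .
\]
Let $n$ be large. We have $f_i(2)-2f_i(1)+f_i(0)=2a_i^\circ$. So if $a_i^\circ>\varepsilon$, then $|\xi_i|\ge a_i^\circ/2$ with probability at least $\lambda_i^2/6$. We also have $f_i(1)-f_i(0)=g_i-2r_i^\circ$. So if $|g_i|>\varepsilon$, then $|\xi_i|\ge|g_i|/4$ with probability at least $\lambda_i/3$. Therefore
\[
\sum_i(r_i^\circ)^2I(a_i^\circ>\varepsilon)+\sum_i\lambda_ig_i^2I(|g_i|>\varepsilon)\to0 .
\]
For all cells but at most one, $a_i=a_i^\circ$ and $d_i\le r_i^\circ$. Together with Step 1 this proves \eqref{lind}. \qed

\vspace{10pt}\noindent{\it Proof of Theorem~\ref{thm3}.}
Let $T^\pm=S_{n1}\pm c\overline S_{n2}$ have standard deviations $\sigma_\pm$ and standardized versions $W^\pm$. Passing to a subsequence, assume that their correlation converges. Fix real $s,t$. The variable $sW^++tW^-$ has quadratic coefficients $(s/\sigma_++t/\sigma_-)/e_i$, all of one sign. So it or its negative has the form \eqref{T}.

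If its variance tends to zero, it tends to zero in probability. Otherwise it satisfies \eqref{lind}. To see this, note that its quadratic coefficients are at most $(|s|+|t|)/(e_i\min(\sigma_+,\sigma_-))$ in absolute value, that $g_i$ depends linearly on the coefficients, and that
\[
(y+y')^2I(|y+y'|>2\varepsilon)\le4y^2I(|y|>\varepsilon)+4y'^2I(|y'|>\varepsilon).
\]
By Theorem~\ref{thm1} and the Cram\'er--Wold device, $(W^+,W^-)$ converges to the Gaussian vector with the limiting correlation. So does the standardized version of $(G_1+cG_2,G_1-cG_2)$. The limit has continuous marginals, so both joint distribution functions converge uniformly. Finally, $\{S_{n1}+c|\overline S_{n2}|\le x\}=\{T^+\le x,\ T^-\le x\}$. \qed

\vspace{10pt}\noindent{\it Proof of Corollary~\ref{cor1}.}
For $T^\pm$ under $H_0$ we have $r_i=1$, $g_i=\pm cw_i$ and $d_i=(1-p_i)/\sigma_0$. So $\Lambda(T^\pm,p)$ differs from the left side of \eqref{null} by $O(1/\sigma_0)$, and Theorems~\ref{thm2} and~\ref{thm3} apply.

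Assume \eqref{old}. By the Cauchy--Schwarz inequality the first term of \eqref{null} is at most $C(k^{-2}\sum e_i^{-2})^{1/2}\to0$. For $c>0$ the second term is at most $c^2\sigma_0^{-2}\min\{\overline\sigma_{n2}^2,(\sum e_iw_i^4)^{1/2}\}$. Expanding the fourth power and using $\sum c_i^3p_i^{-2}\ge k^3$, as in \cite{CLQ}, gives
\[
\sum_ie_iw_i^4\le n^{-3}\Big(\sum_ic_i^4p_i^{-3}-k^4\Big)+6k^2n^{-2}\overline\sigma_{n2}^2 .
\]
Divided by $\sigma_0^4$, the last term is $O(k/n^2)$, and $k/n^2\le k^{-2}\sum e_i^{-2}\to0$. The second part of \eqref{old} now yields \eqref{null}. \qed

\vspace{10pt}\noindent{\it Proof of Theorem~\ref{thm4}.}
Here $a_i=1/e_i$ and $k/n\le a_{\max}:=\max_ia_i=o(\sqrt k)$. Since $\overline\sigma_{n2}^2=O(ka_{\max})$, we have $|t_n|\le O(\sqrt k)+c\cdot o(k)$. Take any sequence $q$ and put $r_{\max}=\max_ir_i$. For $T^\pm$ we have $g_i=2\kappa(r_i-\bar r)+O(a_{\max})$. Let
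\[
m=\E_qS_{n1}-(k-1)=(n-1)(\bar r-1)=\kappa\sum_ie_i(r_i-1)^2 .
\]
Lemma~\ref{lem1}, with $\nu=2\kappa$, gives
\begin{equation}\label{varS1}
\Var_qS_{n1}\le2\sum_ir_i^2+4r_{\max}m .
\end{equation}
Every subsequence has a further subsequence on which one of the following cases holds for some fixed $\varepsilon>0$.

\emph{Case 1: $r_{\max}=o(\sqrt k)$ and $\sum r_i^2\ge\varepsilon k$.} By Lemma~\ref{lem1}, $\sigma_\pm^2\ge\varepsilon k/2$ for large $n$. So $\Lambda(T^\pm,q)\to0$ by \eqref{simple}, and Theorem~\ref{thm3} applies.

\emph{Case 2: $r_{\max}\ge\varepsilon\sqrt k$ and $\bar r\le r_{\max}/2$.} A cell attaining $r_{\max}$ has $\lambda_i\ge r_{\max}/a_{\max}\to\infty$, and $g_i\ge r_{\max}/2$ for large $n$. Thus $\sigma_\pm/r_{\max}\to\infty$. All $a_i$, $r_i$ and $|g_i|$ are $O(r_{\max})$, so \eqref{simple} and Theorem~\ref{thm3} apply again.

\emph{Case 3: $r_{\max}\ge\varepsilon\sqrt k$ and $\bar r>r_{\max}/2$.} For large $n$ we have $m\ge nr_{\max}/3\gg k$. Also $\sum r_i^2\le na_{\max}r_{\max}$, so $\Var_qS_{n1}=o(m^2)$ by \eqref{varS1}. By Chebyshev's inequality both probabilities in the theorem tend to $1$.

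\emph{Case 4: $\sum r_i^2=o(k)$.} Then $\sum r_i=o(k)$ and $r_{\max}=o(\sqrt k)$. Hence $m\ge\kappa\sum(r_i-1)^2/a_{\max}\gg\sqrt k$, and $\Var_qS_{n1}=o(m^2)$ by \eqref{varS1}. Further, $\E_q\overline S_{n2}=-k+o(k)$ and $\Var_q\overline S_{n2}=O(a_{\max}\sum r_i)=o(k^2)$. So the statistic and its Gaussian counterpart both equal $k-1+(m+ck)(1+o_P(1))$. Since $t_n=o(m+ck)$, both probabilities tend to $1$. \qed

\vspace{10pt}\noindent{\it Proof of Theorem~\ref{thm5}.}
With $a_i=1/e_i$ we have, up to the same additive constant,
\[
T_\gamma=\sum_ia_io_i(o_i-1+\gamma),\qquad\E_qT_\gamma=\sum_ia_i(\kappa\lambda_i^2+\gamma\lambda_i).
\]
Let $\nu$ be as in the definition of $q^*$. For $a>0$ put $\rho(a)=(\nu-\gamma a)_+/(2\kappa)$ and $h(a)=(\gamma a-\nu)_+$. Then $\gamma a-\nu=h(a)-2\kappa\rho(a)$, and so
\begin{equation}\label{square}
a(\kappa\lambda^2+\gamma\lambda)=\nu\lambda-\frac{\kappa\rho(a)^2}a+\frac\kappa a\{a\lambda-\rho(a)\}^2+h(a)\lambda .
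\end{equation}
For $\lambda\ge0$ the last two terms are nonnegative, and they vanish at $\lambda=\rho(a)/a$. Since $nq_i^*=\rho(a_i)/a_i$, summing over $i$ shows that $q^*$ minimizes $\E_qT_\gamma$.

By Corollary~\ref{cor1}, \eqref{null} holds with $c=\gamma$ and $c_i=1$. Passing to a subsequence, assume that $\gamma^2\sigma_{n2}^2/\sigma_0^2\to\theta\in[0,1]$ and that $B_n/\sigma_0$ has a limit in $[0,\infty]$.

\emph{Step 1: the case $\theta>0$.} Choose $\varepsilon_n\to0$ so slowly that the numbers $f_i=\gamma w_i\sigma_0^{-1}I(\gamma|w_i|\le\varepsilon_n\sigma_0)$ satisfy $\sum e_if_i^2\to\theta$. This is possible by \eqref{null}. Fix $t>0$ and let $q_i=p_ir_i$ with $r_i=1-t(f_i-\sum_jp_jf_j)$. For large $n$ we have $0\le r_i\le2$ and $\sum e_i(r_i-1)^2\le t^2$. Then
\[
\E_qT_\gamma-(k-1)=\kappa\sum_ie_i(r_i-1)^2+\gamma\sum_ie_i(r_i-1)w_i=-(t\theta+o(1))\sigma_0 .
\]
By Lemma~\ref{lem1}, for large $n$,
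\[
\Var_qT_\gamma\le2\sum_ir_i^2+\sum_i\lambda_i\{2\kappa(r_i-1)+\gamma w_i\}^2\le8k+16t^2+4\sigma_0^2\le9\sigma_0^2 .
\]
As $t$ is arbitrary, $B_n/\sigma_0\to\infty$, and the smallest power tends to zero by Chebyshev's inequality. This proves the theorem when $\theta>0$.

\emph{Step 2: the power at $q^*$ when $\theta=0$.} Now $\sigma_0^2\sim2k$. By \eqref{null}, for each $\varepsilon>0$ only $o(k)$ cells have $a_i>\varepsilon\sqrt k$. As $n=\sum1/a_i$, this implies $k/n=o(\sqrt k)$. Put $a_0=\varepsilon_n\sqrt k$ and $A=\{i:a_i>a_0\}$, where $\varepsilon_n\to0$ so slowly that $a_0\ge k/n$ and $|A|=o(\varepsilon_nk)$.

From $\sum q_i^*=1$ we get $\nu\le2\kappa+\gamma k/n$. Hence $0\le\rho(a)\le1$ for all $a\ge a_0$. Write $\rho_i=\rho(a_i)$. Summing \eqref{square} with $\lambda=e_i$ gives $B_n\ge\kappa\sum(\rho_i-1)^2/a_i$, and so
\begin{equation}\label{rho}
\sum_i(\rho_i-1)^2\le|A|+2a_0B_n .
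\end{equation}
Under $q^*$ we have $r_i=\rho_i$, and $2\kappa r_i+\gamma a_i=\nu$ whenever $q_i^*>0$. Thus $\sum\lambda_ig_i^2=0$ and $\Var_{q^*}T_\gamma\le2\sum\rho_i^2\le8k+8a_0B_n$. If $B_n/\sigma_0\to\infty$, this is $o(B_n^2)$. The power at $q^*$ then tends to zero, as required.

It remains to treat $B_n=O(\sqrt k)$. Then \eqref{rho} is $o(k)$. So $\max\rho_i=o(\sqrt k)$, $\Var_{q^*}T_\gamma\sim2k$ and $\sum_A\rho_i^2=o(k)$. It follows that $\Lambda(T_\gamma,q^*)\to0$, and the power at $q^*$ is $1-\Phi(z_\alpha+B_n/\sigma_0)+o(1)$.

\emph{Step 3: no alternative is worse.} Continue with $\theta=0$ and $B_n=O(\sqrt k)$, and take any sequence $q$. Define $T'$ by replacing $a_i$ with $a_i'=\min(a_i,a_0)$ in $T_\gamma$, keeping the additive constant. (Weights are capped in a similar way, for a different purpose, in the truncated test of \cite{BW}.) Since $o_i(o_i-1+\gamma)\ge0$, we have $T'\le T_\gamma$. Let $r_i=a_i'\lambda_i$ and $g_i$ now refer to $T'$, and put $\rho_i'=\rho(a_i')$, $h_i=h(a_i')\le\gamma a_0$ and
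\[
m=\sum_i\Big\{\frac\kappa{a_i'}(r_i-\rho_i')^2+h_i\lambda_i\Big\}\ge0 .
\]
The term $\kappa\rho(a)^2/a$ in \eqref{square} changes only for $i\in A$, and then by at most $1/a_0$. As $|A|/a_0=o(\sqrt k)$,
\[
\E_qT'=k-1-B_n+m+o(\sqrt k).
\]
Put $M=\sqrt k+m$. By \eqref{rho}, $\sum(\rho_i'-1)^2=o(k)$, and clearly $\sum(r_i-\rho_i')^2\le2a_0m$. Hence $\sum(r_i-1)^2=o(M^2)$ and $\max r_i=o(M)$. By Lemma~\ref{lem1},
\[
\sum_i\lambda_ig_i^2\le\sum_i\lambda_i\{2\kappa(r_i-\rho_i')+h_i\}^2\le(8\max_ir_i+2\gamma a_0)m=o(M^2),
\]
and therefore $\Var_qT'=2k+o(M^2)$.

Along a subsequence with $m/\sqrt k\to\infty$, Chebyshev's inequality for $T'$ shows that the power tends to $1$. Along a subsequence with $m=O(\sqrt k)$, the estimates above give $\Var_qT'\sim\sigma_0^2$ and $\Lambda(T',q)\to0$. By Theorem~\ref{thm1} the power is then at least
\[
1-\Phi\Big(z_\alpha+\frac{B_n-m}{\sigma_0}\Big)+o(1)\ge1-\Phi\Big(z_\alpha+\frac{B_n}{\sigma_0}\Big)+o(1).
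\]
This completes the proof. \qed

\vspace{10pt}\noindent{\it Proof of Corollary~\ref{cor2}.}
For $\gamma=0$ we have $B_n=0$, which gives (a). In (b), $1/e_i$ and $|w_i|$ are at most $2$, so \eqref{null} holds. The number $\nu=2\kappa+k/n$ is at least $2$. Hence $\nu e_i\ge1$ for all $i$, and this $\nu$ solves $\sum q_i^*=1$. Then $h(a_i)=0$ and $\rho(a_i)-1=-w_i/(2\kappa)$, so \eqref{square} gives $B_n=\sigma_{n2}^2/(4\kappa)$. Since $\sigma_{n2}^2\le2k$, the standard deviation $\sigma_n$ is of order $\sqrt k$. Finally $n\sigma_{n2}^2=\sum p_i^{-1}-k^2$, and both assertions follow from Theorem~\ref{thm5}. \qed

\begin{thebibliography}{99}
\bibitem{Pearson} Pearson, K. (1900). On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. {\it Phil. Mag.} \textbf{50}, 157--175.
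\end{thebibliography}

\end{document}
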